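# Class-Guided Optimal Transport under Class Imbalance: A Sharp Harmonic Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-guided optimal transport (OT) maps a labelled source distribution onto a target distribution while keeping the image of each class close to the matching target class in energy distance. If the class priors differ by $\Delta$ in total variation, every plan mislabels mass at least $\Delta$. We ask how much the class-guided plan mislabels. For $N$ classes on spaces without isolated points, the best worst-case guarantee over all energy distances and all class weights is exactly $(1+\frac12+\dots+\frac1{N-1})\Delta$. Only effective resistance metrics attain it, and for these we find the exact constant for every choice of weights. For the Euclidean energy distance, and every other continuous characteristic radial kernel, no finite constant exists in dimension two or more. There, an arbitrarily small imbalance can make almost all labels wrong.

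## 1 Introduction

General cost functionals let optimal transport use side information. The leading example of Asadulaev et al. (2024, §5.1) is the *class-guided* functional

$$\mathcal F_{\rm G}(\pi)=\sum_{n=1}^N\alpha_n\,\mathcal E^2(\mu_n,\mathbb Q_n).$$

Here $\pi$ is a plan between mixtures $\mathbb P=\sum_n\alpha_n\mathbb P_n$ and $\mathbb Q=\sum_n\beta_n\mathbb Q_n$, the distribution $\mu_n$ is the image of $\mathbb P_n$ under $\pi$, and $\mathcal E$ is the energy distance. The functional can be estimated from mini-batches and does not require knowing $\beta$.

It is a surrogate for the actual goal, which is to preserve as many labels as possible. For disjoint source classes and $\alpha=\beta$, the two goals agree. For $\alpha\ne\beta$, their agreement is supported by one three-class experiment (ibid., Appendix C.8). We determine how far they can diverge. Our **main contributions** are as follows.

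1. For energy distances built on a resistance metric, we bound the label error by an explicit multiple of the unavoidable error, whatever the shapes of the classes (§4.1). For equal weights the multiple is the harmonic number $H_{N-1}$.
2. We prove that no energy distance does better, and that every other one does strictly worse (§4.2). For two classes we compute the exact constant of every energy distance.
3. We show that with radial kernels in dimension $D\ge2$, the accuracy can be nearly $0$ when accuracy nearly $1$ is attainable (§5).

On the *theoretical* side, this characterizes resistance metrics by a classification property. On the *practical* side, it identifies the best class weights. They are proportional to $\alpha_n^2$, whereas the weights $\alpha_n$ can lose a factor close to $N$.

**Notations.** Let $\mathcal Y$ be a compact metric space, $N\ge2$, and $[N]=\{1,\dots,N\}$. For a signed measure $\nu$, we write $\nu^\pm$ for its positive and negative parts, $\|\nu\|_1$ for its total variation norm, and $\nu(y)$ for $\nu(\{y\})$. For a vector $v$, put $v(S)=\sum_{n\in S}v_n$.

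## 2 Background

**Energy distances.** Call $l:\mathcal Y^2\to\mathbb R$ *admissible* if it is continuous, symmetric, zero on the diagonal, and

$$\langle\nu,\nu'\rangle_l=\int U^\nu d\nu',\qquad U^\nu(y)=-\int l(y,y')\,d\nu(y'),$$

is an inner product on signed measures of mass zero. The energy distance is $\|\mu-\mu'\|_l$. The choice $l=\frac12|y-y'|$ gives $\mathcal E$. Every maximum mean discrepancy with a continuous characteristic kernel has this form (Sejdinovic et al., 2013). Throughout, $l$ is admissible.

**Class-guided OT.** Assume that all $\alpha_n>0$ and that the source classes $\mathbb P_n$ are mutually singular. The tuples of class images produced by plans then form the set

$$\mathcal D=\Big\{\mu\in\mathcal P(\mathcal Y)^N:\ \sum_n\alpha_n\mu_n=\mathbb Q\Big\},$$

since $\mu\in\mathcal D$ is produced by $\sum_n\alpha_n\mathbb P_n\otimes\mu_n$. For a positive probability vector $\omega$, consider

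$$\min_{\mu\in\mathcal D}\ \sum_{n=1}^N\frac{\alpha_n^2}{\omega_n}\,\|\mu_n-\mathbb Q_n\|_l^2. \tag{1}$$

Up to a common factor, this covers all positive class weights, and $\omega=\alpha$ gives the weights of $\mathcal F_{\rm G}$. By compactness and strict convexity, (1) has a unique minimizer $\mu^*$. Thus all optimal plans have the same class images.

**Label error.** Define

$$\mathrm{Err}(\mu)=\frac12\sum_n\|\alpha_n\mu_n-\beta_n\mathbb Q_n\|_1,\qquad \Delta=\frac12\sum_n|\alpha_n-\beta_n|.$$

If the target classes are carried by disjoint sets $S_n$, then $\alpha_n\mu_n\le\beta_n\mathbb Q_n$ on $S_n$. Hence $\mathrm{Err}(\mu)=\sum_n\alpha_n\mu_n(\mathcal Y\setminus S_n)$, the probability that the plan changes the label.

We always have $\min_{\mathcal D}\mathrm{Err}=\Delta$. Comparing masses gives $\ge$. Equality holds for $\alpha_n\mu_n=\sum_m\Gamma_{nm}\mathbb Q_m$, where $\Gamma$ is a maximal coupling of $\alpha$ and $\beta$. We study the worst-case ratio

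$$\kappa(l,\alpha,\omega)=\sup_{\beta\neq\alpha,\ \mathbb Q_1,\dots,\mathbb Q_N}\frac{\mathrm{Err}(\mu^*)}{\Delta}.$$

**Resistance metrics and projections.** We call $l$ a *resistance metric* if, on each finite $V\subset\mathcal Y$, it is the effective resistance of a connected weighted graph on $V$ (Kigami, 2001). Examples are the distance on an interval or a finite tree, and the effective resistance of a finite network.

For a finite nonempty $A\subset\mathcal Y$, let $B_A\nu$ be the signed measure on $A$ that has the same mass as $\nu$ and is closest to $\nu$ in $\|\cdot\|_l$. The atoms of $B_A\delta_x$ are the kernel interpolation, or kriging, weights at $x$. The worst-case Lebesgue constant is

$$\Lambda(l)=\sup_{A,\,x}\|B_A\delta_x\|_1\in[1,\infty].$$

## 3 Related Work: Label Shift and Resistance Geometry

**Label shift.** It is well known that matching marginals under unequal priors forces errors (Zhao et al., 2019). Redko et al. (2019) and Rakotomamonjy et al. (2020) respond by estimating the target priors. Khodabandeh Yalabadi et al. (2026) empirically separate the errors due to the marginals from those due to the geometry. Rahbar et al. (2019) prove class recovery for a sum-of-norms regularizer under separation assumptions. For $\mathcal F_{\rm G}$ itself, Asadulaev et al. (2024) prove convexity and, after regularization, bound the distance from an approximate plan to the optimal one. We know of no earlier bound on the label error of the optimal plan under imbalance.

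**Resistance geometry.** Robertson et al. (2024) study the resistance norm on measures. The equivalence between $\Lambda=1$ and resistance metrics (Lemma 3) is a form of Fiedler's correspondence between Laplacians and hyperacute simplices; see Devriendt (2022). The analogue of $\Lambda=1$ for positive definite kernels is condition (A4) of Song et al. (2013).

## 4 The Price of Class Imbalance

Number the classes so that $\omega_1\le\dots\le\omega_N$. Put $s_n=\omega_1+\dots+\omega_n$ and

$$\mathsf H(\omega)=\sum_{n=1}^N\frac{\omega_n}{s_n}-\omega_2 .$$

For uniform $\omega$ this equals $H_{N-1}=\sum_{n<N}1/n$. Proofs are collected in Appendix A.

### 4.1 Error Bounds for Resistance Metrics

**Theorem 1 (Harmonic bound).** *If $l$ is a resistance metric, then for all priors and all target classes,*

$$\mathrm{Err}(\mu^*)\le\mathsf H(\omega)\,\Delta.$$

*More generally, replace $\mathbb Q_n$ in the objective of (1) by arbitrary distributions $R_n$, keeping $\mathcal D$ unchanged. Then*

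$$\mathrm{Err}(\mu^*)\le\big(\mathsf H(\omega)+\omega_2-\omega_1\big)\cdot\frac12\sum_n\|\alpha_nR_n-\beta_n\mathbb Q_n\|_1 .$$

The classes may touch, interleave or overlap. The second bound covers corrupted target labels.

### 4.2 Lower Bounds for General Energy Distances

**Theorem 2 (No energy distance does better).** *Suppose $\mathcal Y$ has no isolated points. For all $l,\alpha,\omega$,*

$$\kappa(l,\alpha,\omega)\ \ge\ \mathsf H(\omega)+\omega_N\big(\Lambda(l)-1\big),$$

*with equality when $N=2$. The value of $\kappa$ is unchanged if the target classes are required to have finite, pairwise disjoint supports.*

**Corollary 1 (The optimal functionals).** *Suppose $\mathcal Y$ has no isolated points, and fix any $N,\alpha,\omega$. Then*

$$\kappa(l,\alpha,\omega)\ \ge\ \mathsf H(\omega)\ \ge\ H_{N-1}.$$

*The first inequality is an equality if and only if $l$ is a resistance metric. For $N\ge3$, the second is an equality if and only if $\omega$ is uniform.*

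In particular, (1) preserves the largest possible number of labels for every target exactly when $N=2$ and $l$ is a resistance metric.

**Practical considerations.** Uniform $\omega$ means weighting the $n$-th energy distance by $\alpha_n^2$, which needs no additional information. With the original weights and long-tailed priors $\alpha_n\propto2^n$, the constant exceeds $N/2$ for $N\ge3$. It approaches $N$ for steeper priors. Reweighting reduces it to at most $1+\log N$. For a finite target dataset in any dimension, Theorem 1 applies with the effective resistance of any connected neighbourhood graph.

**Relation to prior works.** The proof of Theorem 1 adapts the classical method of obtaining $L^1$ estimates by testing an elliptic equation against a monotone function of its solution (Brezis & Strauss, 1973). We use a vector-valued test field, built from the greedy marginal vectors of a supermodular function (Edmonds, 1970; Shapley, 1971). The main step is to find the supermodular function that gives the exact constant. Harmonic numbers arise from a similar equal sharing of edges in network design games (Anshelevich et al., 2008).

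## 5 Class-Guided Transport with Radial Kernels

Let $\mathcal Y\subset\mathbb R^D$ be compact and convex with nonempty interior. Call an admissible $l$ *radial* if it is the restriction of a continuous function $\psi(|y-y'|)$ of negative type on $\mathbb R^D$. This includes the Euclidean energy distance and the Gaussian, Laplace, Matérn and inverse multiquadric kernels.

**Theorem 3 (Label collapse).** *Let $D\ge2$ and let $l$ be radial. Then $\kappa(l,\alpha,\omega)=\infty$ for all $\alpha,\omega$.*

*Moreover, let $N$ be even and let $\alpha=\omega$ be uniform. For every $\varepsilon>0$ there are target priors, and target classes with pairwise disjoint supports, such that*

$$\Delta<\varepsilon\qquad\text{and}\qquad\mathrm{Err}(\mu^*)>1-\varepsilon .$$

*The classes can be chosen finitely supported, or with smooth densities.*

For ten equiprobable source classes, the worst-case ratio of $\mathcal F_{\rm G}$ is therefore $H_9\approx2.83$ on an interval and infinite on a square. The failure concerns the exact minimizer, so a more accurate solver does not remove it.

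## 6 Illustrations

**Classes on a line.** Take $l=|y-y'|$, $\mathbb Q_n=\delta_n$, and uniform $\alpha=\omega$. Obtain $\beta$ by moving prior mass $\Delta\le1/N$ from class $1$ to class $N$. Let $J_{nk}$ be the net mass of class $n$ that crosses the gap $(k,k+1)$ to the right.

The objective is proportional to $\sum J_{nk}^2$. The constraints imply $\sum_nJ_{nk}=\Delta$, and $J_{nk}\le0$ for $n>k$. Under these conditions the minimizer is $J_{nk}=\frac\Delta k\mathbf 1_{n\le k}$, and it is feasible. So each class $n<N$ loses mass $\Delta/n$, although classes $2,\dots,N-1$ are perfectly balanced. The total is $H_{N-1}\Delta$.

**Collapse without nearby points.** Consider $2K+1$ points $(z,e_i)\in\mathbb R\times\mathbb R^{2K+1}$ with distinct basis vectors $e_i$, and take $l=|y-y'|$. Let $A$ consist of $K$ points with $z=0$ and $K$ points with $z=h>0$. Let the last point $x$ have $z=\tau>h$.

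By symmetry, $B_A\delta_x=(1-c)V_0+cV_h$, where $V_0,V_h$ are uniform on the two groups. With $\varphi(s)=\sqrt{2+s^2}-\sqrt2$,

$$c=\frac{\langle\delta_x-V_0,V_h-V_0\rangle_l}{\|V_h-V_0\|_l^2}\ \xrightarrow[K\to\infty]{}\ \frac{\varphi(\tau)+\varphi(h)-\varphi(\tau-h)}{2\varphi(h)}\ \xrightarrow[h\to0]{}\ \infty .$$

The construction in the proof of Theorem 3 then nearly swaps two classes on these points. All pairwise distances lie in $[\sqrt2,\sqrt{2+\tau^2}]$. Thus, in high dimension, collapse can occur when the gap between the classes is almost the diameter of the data.

## 7 Discussion

Class-guided OT does not need the target priors, and in the worst case it pays a factor of at least $H_{N-1}$ in label error. If $\beta$ is known, the loss is avoidable: the guides $R_n=\alpha_n^{-1}\sum_m\Gamma_{nm}\mathbb Q_m$ give error exactly $\Delta$.

Our results have three *limitations*. They are worst-case statements and do not predict collapse on a particular image dataset. They assume disjoint source classes. They also do not give rates for learning from a few labelled samples, because Theorem 1 measures the quality of the guides in total variation. The exact value of $\kappa$ for $N\ge3$ and $1<\Lambda<\infty$ remains open.

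## A Proofs

### A.1 Auxiliary Results

The first two lemmas allow general guides $R_n$, as in Theorem 1.

**Lemma 1 (Optimality conditions).** *Let $\mathbb Q$ be finitely supported. A tuple $\mu\in\mathcal D$ is optimal if and only if there are constants $c_n$ such that $\phi_n=\frac{\alpha_n}{\omega_n}U^{\mu_n-R_n}+c_n$ satisfy*

$$\mu_n(y)>0\ \Longrightarrow\ \phi_n(y)=\min_m\phi_m(y). \tag{2}$$

*Proof.* By convexity, $\mu$ is optimal exactly when it minimizes the linearization of the objective at $\mu$. That is a finite transportation problem in the variables $\alpha_n\mu'_n(y)$, with marginals $\alpha$ and $\mathbb Q$ and cost $2\frac{\alpha_n}{\omega_n}U^{\mu_n-R_n}(y)$. Condition (2) is complementary slackness. ∎

**Lemma 2 (Stability).** *Fix $\alpha,\beta,\omega$. If $\mathbb Q_n^k\to\mathbb Q_n$ and $R_n^k\to R_n$ weakly, then the minimizers converge weakly. The error of the limiting problem is at most the lower limit of the errors.*

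*Proof.* Choose couplings of $\mathbb Q$ and $\mathbb Q^k$ whose mean displacement tends to zero, and let $K_k$ be their Markov kernels. The tuple $(\mu_n^*K_k)_n$ is feasible for the $k$-th problem. It converges to $\mu^*$ because $\alpha_n\mu^*_n\le\mathbb Q$.

The objective is jointly weakly continuous. Hence every limit point of the minimizers is feasible and optimal, and so equals $\mu^*$. Finally, $\|\cdot\|_1$ is weakly lower semicontinuous. ∎

The projection $B_A$ is linear and weakly continuous, and $B_AB_{A'}=B_A$ for $A\subset A'$. The residual $B_A\nu-\nu$ is orthogonal to all zero-mass measures on $A$, so its potential is constant on $A$.

For $x\notin A$, put $w=B_A\delta_x-\delta_x$, and let $u$ be $U^w$ minus its value on $A$. Then $\|w\|_l^2=\int u\,dw=-u(x)$. Since $w$ is orthogonal to $\delta_y-B_{A\cup\{x\}}\delta_y$, we obtain

$$u(y)=-\|w\|_l^2\,\big(B_{A\cup\{x\}}\delta_y\big)(x)\qquad\text{for all }y\in\mathcal Y. \tag{3}$$

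**Lemma 3 (Resistance metrics).** *The function $l$ is a resistance metric if and only if $\Lambda(l)=1$. In that case, the graph Laplacian $L$ on a finite set $V$ satisfies $LU^\nu=2\nu$ for all zero-mass $\nu$ on $V$.*

*Proof.* The map $\nu\mapsto U^\nu|_V$ from zero-mass measures on $V$ to functions modulo constants is injective, hence bijective. So the conditions $L\mathbf 1=0$ and $LU^\nu=2\nu$ define a matrix $L$. It is symmetric and positive semidefinite, and its kernel consists of the constants. For $\nu=\delta_y-\delta_{y'}$, its pseudoinverse satisfies $\nu^\top L^\dagger\nu=\frac12\|\nu\|_l^2=l(y,y')$.

These values determine $L^\dagger$. Therefore $l$ is an effective resistance on $V$ exactly when the off-diagonal entries of $L$ are nonpositive.

Apply (3) with $A=V\setminus\{x\}$. It gives $-\|w\|_l^2L\mathbf 1_{\{x\}}=2w$, that is, $L_{ax}=-2(B_A\delta_x)(a)/\|w\|_l^2$ for $a\in A$. A signed measure of mass one is nonnegative exactly when its total variation norm is one. ∎

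### A.2 Proofs of Results of §4.1

Start from $S\subset[N]$ and add the missing indices one at a time. Adding $n$ earns $\omega_n$ divided by the weight of the enlarged set. Let $G(S)$ be the largest possible total.

If the current weight is $s$, adding weights $a\le b$ in this order rather than the opposite one gains

$$\frac{ab(b-a)}{(s+a)(s+b)(s+a+b)}\ge0. \tag{4}$$

So the increasing order is optimal, and

$$G(S)=\sum_{n\notin S}\frac{\omega_n}{\omega(S\cup[n])},\qquad \mathsf H(\omega)=G(\emptyset)-\omega_2.$$

Define $f(S)=-\omega(S)G(S)$ and, for $j\notin S$,

$$g_j(S)=\frac{f(S\cup\{j\})-f(S)}{\omega_j}.$$

**Lemma 4 (Properties of the set function).**

1. *$g_j(S)$ is nondecreasing in $S$, that is, $f$ is supermodular.*
2. *$g_j(S)\ge1+f(S)/\omega(S)$ for $S\neq\emptyset$.*
3. *For $i\ne j$, every value of $g_j$ exceeds every value of $g_i$ by at most $\mathsf H(\omega)$. All values of all the $g_j$ lie in an interval of length $\mathsf H(\omega)+\omega_2-\omega_1$.*

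*Proof.* (1) With $z_n=\mathbf 1_{n\notin S}$,

$$f(S)=-\sum_n\omega_nz_n+\sum_n\omega_nz_n\,\frac{\sum_{m\le n}\omega_mz_m}{1-\sum_{m>n}\omega_mz_m}.$$

The second sum is a convergent power series on $[0,1]^N$ with nonnegative coefficients. Hence all mixed second differences in $z$ are nonnegative. Passing to complements preserves this property.

(2) Adding $j$ first shows that $G(S)\ge\omega_j/\omega(S\cup\{j\})+G(S\cup\{j\})$. Therefore

$$\omega_jg_j(S)=\omega(S)G(S)-\omega(S\cup\{j\})\,G(S\cup\{j\})\ge\omega_j\big(1-G(S)\big).$$

(3) By (1), $g_j$ lies between $g_j(\emptyset)=-G(\{j\})$ and $g_j([N]\setminus\{j\})=1-\omega_j$. We also have $1+G(\{i\})\le G(\emptyset)$. So all values lie in $[1-G(\emptyset),\,1-\omega_1]$, which has the stated length.

It remains to show $1+G(\{i\})-\omega_j\le G(\emptyset)-\omega_2$ for $i\ne j$. This is immediate if $j\ge2$. If $j=1$, then $i\ge2$, and the best order starting with $i$ continues with $1$. By (4), swapping these two indices gains $\frac{\omega_i-\omega_1}{\omega_i+\omega_1}\ge\omega_2-\omega_1$, as required. ∎

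**Proof of Theorem 1.** Push all $\mathbb Q_n$ and $R_n$ forward by finite-valued Borel maps that converge uniformly to the identity. This does not increase either right-hand side. By Lemma 2, we may assume that all measures live on a finite set $V$.

Write $\mu=\mu^*$, take $\phi_n$ from Lemma 1, and put

$$d_n=\frac{\alpha_n\mu_n-\beta_n\mathbb Q_n}{\omega_n}.$$

Then $\sum_n\omega_nd_n=0$ and $\mathrm{Err}(\mu)=\sum_{y,n}\omega_nd_n^+(y)$.

**First**, we construct a monotone test field. At each $y$, order the classes by nondecreasing $\phi_n(y)$. If $d_n(y)>0$, then $\mu_n(y)>0$, so $\phi_n(y)$ is minimal by (2). We can therefore place the classes with $d_n(y)>0$ first, in nonincreasing order of $d_n(y)$. Let $P_n(y)$ be the set of predecessors of $n$, and set

$$\gamma_n(y)=g_n(P_n(y)),\qquad v^y=(\omega_n\gamma_n(y))_n.$$

By Lemma 4(1) and telescoping,

$$v^y(S)\ge\sum_{n\in S}\omega_ng_n(P_n(y)\cap S)=f(S).$$

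Equality holds when $S$ is an initial segment of the order at $y$, including $S=[N]$.

Let $I_k$ be these initial segments, and let $\phi_{(1)}\le\dots\le\phi_{(N)}$ be the ordered values at $y$. For any $y'$, summation by parts gives

$$\sum_n(v^y_n-v^{y'}_n)\phi_n(y)=\sum_{k<N}(\phi_{(k+1)}-\phi_{(k)})\big(v^{y'}(I_k)-f(I_k)\big)\ge0.$$

Adding the same inequality with $y$ and $y'$ exchanged yields

$$\sum_n\omega_n\big(\gamma_n(y)-\gamma_n(y')\big)\big(\phi_n(y)-\phi_n(y')\big)\ge0.$$

Multiply by the conductance of $\{y,y'\}$ and sum over the edges. The result is $\sum_n\omega_n\gamma_n^\top L\phi_n\ge0$. By Lemma 3, $\omega_nL\phi_n=2\alpha_n(\mu_n-R_n)$. Hence

$$-\sum_{y,n}\omega_n\gamma_n(y)d_n(y)\ \le\ \sum_n\int\gamma_n\,d(\beta_n\mathbb Q_n-\alpha_nR_n). \tag{5}$$

**Second**, we show that the left side of (5) is at least $\mathrm{Err}(\mu)$. Fix a point $y$ where some $d_n\ne0$, and drop it from the notation. For $t\geq0$, the set $M_t=\{n:d_n>t\}$ is an initial segment, and $M_0\ne[N]$.

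Let $\underline\gamma=\min_{j\notin M_0}\gamma_j$. By Lemma 4(1,2), $\underline\gamma\,\omega(M_t)-f(M_t)\ge\omega(M_t)$ for every $t\geq 0$. Using $\sum_n\omega_nd_n=0$, we get

$$-\sum_n\omega_n\gamma_nd_n\ \ge\ \sum_{n\in M_0}\omega_nd_n(\underline\gamma-\gamma_n)=\int_0^\infty\big(\underline\gamma\,\omega(M_t)-f(M_t)\big)dt\ \ge\ \sum_n\omega_nd_n^+ .$$

Summing over $y$ proves the claim.

**Third**, we bound the right side of (5). If $R_n=\mathbb Q_n$, it equals $\sum_n(\beta_n-\alpha_n)\int\gamma_n\,d\mathbb Q_n$. The positive and negative parts of $\beta-\alpha$ each have mass $\Delta$ and sit on different indices. Lemma 4(3) then gives the bound $\mathsf H(\omega)\Delta$.

In general, $(\beta_n\mathbb Q_n-\alpha_nR_n)_n$ is a zero-mass measure on $[N]\times V$. The integral is at most half its total variation norm times the oscillation of $\gamma$, and Lemma 4(3) applies again. ∎

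### A.3 Proofs of Results of §4.2

**Proof of Theorem 2.** Since $\mathcal Y$ has no isolated points, tuples of classes with finite disjoint supports are weakly dense. The last assertion follows from Lemma 2. In the construction below, the classes are allowed to overlap.

Fix a finite set $A$ and points $x\notin A$ and $a\in A$. Put $\lambda=B_A\delta_x$. We will show that

$$\kappa\ge\mathsf H(\omega)+\omega_N\big(\|\lambda\|_1-1-2|\lambda(a)|\big). \tag{6}$$

**First**, we place points at widely separated scales. Fix $\eta\in(0,1/2)$. We choose distinct points $y_{N-1}=x,\ y_{N-2},\dots,y_1$ outside $A$. With $A_k=A\cup\{y_k,\dots,y_{N-1}\}$ and $A_N=A$, we require

$$\|B_{A_k}\delta_{y_i}-\delta_{y_k}\|_1<\eta\qquad(1\le i\le k\le N-1). \tag{7}$$

This can be done inductively. Once $y_i$ is chosen, the points $y$ with $\|B_{A_k}\delta_y-\delta_{y_k}\|_1<\eta$ for all $k\ge i$ form an open neighbourhood of $y_i$. Choose a new point $y_{i-1}$ in it.

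Put $w_k=B_{A_{k+1}}\delta_{y_k}-\delta_{y_k}$, and let $u_k$ be its potential, normalized to vanish on $A_{k+1}$. By (3) and (7),

$$u_k=0\ \text{ on }A_{k+1},\qquad u_k\le0\ \text{ on }A_1. \tag{8}$$

The identity $B_{A_{k+1}}B_{A_k}=B_{A_{k+1}}$ gives $B_{A_{k+1}}\nu-B_{A_k}\nu=(B_{A_k}\nu)(y_k)\,w_k$. Hence every $\nu$ on $A_1$ has the expansion

$$\nu=B_A\nu-\sum_{k<N}(B_{A_k}\nu)(y_k)\,w_k. \tag{9}$$

**Second**, we define an instance and solve it exactly. Choose $\mathbb Q_n$ with support exactly $A_n$. Use (9) to write

$$\mathbb Q_2-\mathbb Q_1=\rho+\sum_{k<N}b_kw_k,$$

where $\rho$ is a zero-mass measure on $A$. For the measure $\delta_a-\delta_{y_1}$, the corresponding coefficients are $(B_{A_k}\delta_{y_1})(y_k)$, which lie within $\eta$ of $1$. By continuity we can arrange

$$\|\mathbb Q_1-\delta_{y_1}\|_1<\eta,\qquad\|\mathbb Q_2-\delta_a\|_1<\eta,\qquad|b_k-1|<\eta.$$

Let $\beta_1=\alpha_1-\Delta$, $\beta_2=\alpha_2+\Delta$, and $\beta_n=\alpha_n$ otherwise. Define

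$$r_n=\rho+\sum_{k=n}^{N-1}\frac{b_k}{s_k}w_k,\qquad \alpha_n\mu_n=\alpha_n\mathbb Q_n+\Delta\,\omega_nr_n .$$

Each $r_n$ has mass zero and lives on $A_n$, so $\mu_n$ is a probability measure for small $\Delta>0$. Also $\sum_n\omega_nr_n=\mathbb Q_2-\mathbb Q_1$, so $\mu\in\mathcal D$.

In Lemma 1, take $\phi_n=\Delta\big(U^\rho+\sum_{k\ge n}b_ku_k/s_k\big)$. By (8), we have $\phi_1\le\dots\le\phi_N$ on $A_1$, and $\phi_n=\phi_1$ on $A_n$. Thus (2) holds and $\mu=\mu^*$.

**Third**, we evaluate the error. We have $\mathrm{Err}(\mu)/\Delta=\sum_nE_n^-(\mathcal Y)$, where

$$E_n=\omega_nr_n+\mathbf 1_{n=1}\mathbb Q_1-\mathbf 1_{n=2}\mathbb Q_2 .$$

Below, $\approx$ means equality up to $O(\eta)$ in total variation, with constants depending only on $\omega$ and $\|\lambda\|_1$.

By (7), $w_k\approx\delta_{y_{k+1}}-\delta_{y_k}$ for $k\le N-2$, while $w_{N-1}=\lambda-\delta_x$. Hence $\rho\approx\delta_a-\lambda$. It follows that

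$$E_n(y_n)\approx-\frac{\omega_n}{s_n}\quad(2\le n\le N-1),\qquad E_n|_A\approx(\omega_n-\mathbf 1_{n=2})\,\delta_a+\theta_n\lambda\quad(1\le n\le N),$$

where $\theta_n=\omega_n\omega_N/s_{N-1}$ for $n<N$ and $\theta_N=-\omega_N$.

Since $\sum_{n<N}\theta_n=\omega_N$, each $y\in A\setminus\{a\}$ contributes approximately $\omega_N|\lambda(y)|$ to $\sum_nE_n^-$. At $a$, class $2$ contributes at least $1-\omega_2-\omega_N|\lambda(a)|-O(\eta)$. Altogether,

$$\frac{\mathrm{Err}(\mu)}\Delta\ge\sum_{n=2}^{N-1}\frac{\omega_n}{s_n}+1-\omega_2+\omega_N\big(\|\lambda\|_1-2|\lambda(a)|\big)-O(\eta).$$

Letting $\eta\to0$ proves (6).

**Fourth**, we remove the term $\lambda(a)$. Fix $M>2$. Form $A^j$ by adding to $A$ a set of $M$ new points, different from $x$, which converge to a point of $A$ as $j\to\infty$. Put $\lambda_j=B_{A^j}\delta_x$.

A weak limit of a bounded subsequence of $(\lambda_j)$ has mass one and lives on $A$. It is also at least as close to $\delta_x$ as $\lambda$ is, so it equals $\lambda$. Therefore $\liminf_j\|\lambda_j\|_1\ge\|\lambda\|_1$.

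Some $a\in A^j$ has $|\lambda_j(a)|\le\|\lambda_j\|_1/M$. Applying (6) to $A^j$ and letting $j\to\infty$ gives

$$\kappa\ge\mathsf H(\omega)+\omega_N\big((1-2/M)\|\lambda\|_1-1\big).$$

Let $M\to\infty$ and take the supremum over $A$ and $x$. This proves the lower bound.

**Finally**, let $N=2$. By Lemma 2 we may assume finite supports. Relabel so that $\beta_1=\alpha_1-\Delta$, without requiring $\omega_1\le\omega_2$. Put $z=\alpha_2\mu_2-\beta_2\mathbb Q_2$, so that $\mathrm{Err}(\mu)=\|z\|_1$. Completing the square turns (1) into the case $t=1$ of

$$\min_z\|z+\zeta_t\|_l^2\quad\text{subject to}\quad-\beta_2\mathbb Q_2\le z\le\beta_1\mathbb Q_1,\quad(z+\zeta_t)(\mathcal Y)=0,$$

where $\zeta_t=\Delta(\omega_1\mathbb Q_2+t\omega_2\mathbb Q_1)$.

These strictly convex quadratic programs are feasible for $t\in[0,1]$, and their data depend affinely on $t$. So the solution $z_t$ is continuous and piecewise affine, and $z_0=-\Delta\omega_1\mathbb Q_2$.

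On an open interval where $z_t$ is affine, the set $C$ of points at which both bounds are strict is constant. It is nonempty because the mass of $z_t$ varies. By optimality, $z_t+\zeta_t$ is orthogonal to the zero-mass measures on $C$. Differentiating gives $\dot z_t=-\Delta\omega_2B_C\mathbb Q_1$. Hence

$$\|z_1\|_1\le\Delta(\omega_1+\omega_2\Lambda)\le\Delta\big(1+\max(\omega_1,\omega_2)(\Lambda-1)\big).$$

This matches the lower bound, since $\mathsf H(\omega)=1$ for $N=2$. ∎

**Proof of Corollary 1.** The first inequality and its equality case follow from Theorems 1 and 2 and Lemma 3. For the second, write

$$\mathsf H(\omega)=\sum_{n<N}\frac{\omega_n}{s_n}+(\omega_N-\omega_2)$$

and use $\omega_n/s_n\ge1/n$. For $N\ge3$, equality forces $\omega_1=\dots=\omega_{N-1}$ and $\omega_N=\omega_2$. ∎

### A.4 Proofs of Results of §5

We need the following fact about interpolation only as a tool, and prove it for completeness. The argument is suggested by the circle averages of the Gaussian free field (Duplantier & Sheffield, 2011).

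**Lemma 5.** *If $D\ge2$ and $l$ is radial, then $\Lambda(l)=\infty$.*

*Proof.* Work in a two-dimensional disc in $\mathcal Y$, with centre $0$ and radius $R$. Let $\sigma_t$ be uniform on the circle of radius $t$, and fix $r\in(0,R)$.

By the Lévy–Khintchine formula (Berg & Forst, 1975, §18), $\psi(|z|)$ on $\mathbb R^2$ is a quadratic form plus $\int(1-\cos\langle\xi,z\rangle)\,d\chi(\xi)$. Here $\chi\ge0$ and $\int\min(1,|\xi|^2)\,d\chi<\infty$. The circles have the same mean, so the quadratic form contributes nothing, and

$$\|\sigma_t-\sigma_{t'}\|_l^2=\int\big|J_0(t|\xi|)-J_0(t'|\xi|)\big|^2d\chi(\xi).$$

The Bessel function satisfies $|J_0(s)|\le Cs^{-1/2}$ and $|J_0'(s)|\le C\min(1,s^{-1/2})$. For $t,t'\in[r,R]$ and $h=|t-t'|$, the difference inside the integral is therefore at most $C_r\min(|\xi|^{-1/2},h|\xi|^{1/2},h|\xi|)$. Its square is at most $C_r^2h\min(1,h|\xi|^2)$. Dominated convergence gives

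$$\|\sigma_t-\sigma_{t'}\|_l^2=o(h)\quad\text{uniformly on }[r,R]. \tag{10}$$

Suppose $\Lambda<\infty$. Take equally spaced radii $R=t_0>\dots>t_M=r$. Let $p_k$ be the projection of $\delta_0$ onto the affine span of $\sigma_{t_0},\dots,\sigma_{t_k}$.

The coefficients of $p_k$ are at most $\Lambda$ in absolute value. To see this, replace the circles by concentric regular $K$-gons, and let $A$ be the set of their vertices. By symmetry, $B_A\delta_0$ is a combination of the uniform measures on the polygons, with coefficients bounded by $\Lambda$. These coefficients converge to those of $p_k$ as $K\to\infty$, because the Gram matrix of the measures $\sigma_{t_j}-\sigma_{t_0}$, $1\le j\le k$, is invertible.

Now $p_{k-1}$ is the projection of $p_k$ onto the smaller span. Moving the last coefficient of $p_k$ from $\sigma_{t_k}$ to $\sigma_{t_{k-1}}$ gives a point of that span. Hence $\|p_k-p_{k-1}\|_l\le\Lambda\|\sigma_{t_k}-\sigma_{t_{k-1}}\|_l$. By Pythagoras and (10),

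$$\|\delta_0-\sigma_R\|_l^2=\|\delta_0-p_M\|_l^2+\sum_{k=1}^M\|p_k-p_{k-1}\|_l^2\le\|\delta_0-\sigma_r\|_l^2+\Lambda^2M\cdot o(1/M).$$

Letting $M\to\infty$ and then $r\to0$ gives $\|\delta_0-\sigma_R\|_l=0$, which contradicts admissibility. ∎

**Proof of Theorem 3.** Lemma 5 and Theorem 2 give $\kappa=\infty$.

By Lemma 5, there are $A$ and $x\notin A$ such that

$$B_A\delta_x=(m+1)p-mq,$$

where $p,q$ are probability measures with disjoint supports and $m>1$ is as large as we wish. Put $t=1/(1+\sqrt m)<1/2$, so that $t^2m=(1-t)^2$.

Give half of the classes the distribution $\tilde q=t\delta_x+(1-t)q$ and the prior $(1-2t)/N$. Give the other half the distribution $p$ and the prior $(1+2t)/N$. Then $\Delta=t$.

Let $w=B_A\delta_x-\delta_x$ and $\zeta=t(p-\tilde q)$. Assign to the two halves, respectively, the images

$$\begin{aligned}\mu'&=\tilde q+\zeta+t^2w=t(1-2t)\,\delta_x+(1-t+2t^2)\,p,\\ \mu''&=p+\zeta-t^2w=(1-t)(1-2t)\,q+(3t-2t^2)\,p.\end{aligned}$$

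These are probability measures, and their average is $\mathbb Q$.

In Lemma 1, take the potentials $U^\zeta+t^2u$ and $U^\zeta-t^2u$, with $u$ as in (3). They agree on $A$. At $x$ the first is smaller, and only $\mu'$ charges $x$. So (2) holds, and this tuple is the minimizer. Its error satisfies

$$1-\mathrm{Err}(\mu^*)=\sum_n(\alpha_n\mu_n^*\wedge\beta_n\mathbb Q_n)(\mathcal Y)\le\tfrac12\,t(1-2t)+\tfrac12(3t-2t^2)<2t .$$

Choose $m$ so that $2t<\varepsilon$. By Lemma 2, the strict inequality $\mathrm{Err}(\mu^*)>1-\varepsilon$ survives all sufficiently small weak perturbations of the classes. We may therefore make their supports pairwise disjoint, and either keep them finite or give the classes smooth densities. ∎
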